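# The Value of Learning an Unknown Input Sign under Large Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a learning controller gains over the best linear time-varying controller when the input sign is unknown and the measurements are noisy. For a discrete-time integrator with noise level $\sigma\to\infty$, the optimal $\ell_2$-gain is $\sigma+(2\sigma)^{1/3}+O(1)$. The optimum over linear controllers is $\sigma+(\pi^4/8+o(1))\,\sigma/\log^2\sigma$. The first value is reached by an explicit controller that adds probing to a pair of $\mathcal H_\infty$-observers. For every unstable first-order plant, we express the large-noise limit of the normalized linear optimum by elliptic integrals. In this limit, the advantage of learning persists for sufficiently weakly unstable autoregressive plants of any order.

## 1 Introduction

A controller that does not know which way its actuator pushes can try to find out. It can also alternate between the two guesses and never draw a conclusion. Kjellqvist and Rantzer [1] take the first route for a scalar plant with noisy measurements. They compare the cumulative costs of two observers, act on the more plausible model, and bound the resulting $\ell_2$-gain. Their framework is extended to higher-order plants in [2]. The second route is older: linear periodic controllers can stabilize finite families of plants [3], and they can approach optimal LQR performance for uncertain first-order plants without noise [4]. For a single known plant, neither time variation nor nonlinearity improves the optimal gain [5]. So what does the learning in [1] buy?

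An answer requires lower bounds for both classes of controllers. The gain bounds and exact minimax solutions in [6, 7, 8, 9] assume perfect state measurements, and the explicit designs in [1, 2] give upper bounds. We prove the following for an unknown input sign and large measurement noise.

1. For the integrator with noise level $\sigma\to\infty$, not knowing the sign adds $(2\sigma)^{1/3}+O(1)$ to the optimal gain.
2. For linear time-varying controllers, with any amount of memory, it adds $(\pi^4/8+o(1))\,\sigma/\log^2\sigma$.
3. For a first-order plant with pole $e^h>1$, we find the large-noise limit of the linear optimum divided by $\sigma$ exactly. As $h\to0$, it exceeds one by about $\pi^4/(8\log^2h)$, against $\sqrt{2h}$ with learning. The linear lower bound and the learning upper bound extend to autoregressive plants of any order.

### 1.1 Contributions and Outline

Section 3 defines the two optimal gains. Section 4 rewrites the information state of [1, 2] in input-output form and derives a lower bound for all causal controllers of a first-order plant. Section 5 constructs the probing controller, and Theorem 4 shows that it matches the lower bound asymptotically. Section 6 treats linear controllers and ends with Theorem 8.

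Section 6 borrows two ideas. One is Tannenbaum's use of conformal maps for uncertain gains [10]. The other is Herman's method of bounding growth rates by making a parameter complex [11], used here through the Bernstein–Walsh argument for polynomials.

## 2 Notation

Signals vanish for $t<0$, and $\|x\|_T^2=\sum_{t\le T}|x(t)|^2$. The unit delay is $D$, and a power series in $D$ is identified with a lower triangular Toeplitz matrix. For a real polynomial $p=\prod_i(1-a_iD)$, put
$$h(p)=\sum_i\max\{0,\log|a_i|\}.$$
By Jensen's formula, this is the mean of $\log|p|$ over the unit circle.

For $0<\rho<1$, the unit disc slit along $[0,\rho]$ is conformally equivalent to the annulus $1<|\zeta|<e^{M(\rho)}$, where
$$M(\rho)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-\rho^2})}{\mathcal K(\rho)}$$
and $\mathcal K$ is the complete elliptic integral of the first kind. The function $M$ is continuous and strictly decreasing. It satisfies $M(\rho)M(\sqrt{1-\rho^2})=\pi^2/4$, and $M(\rho)=\log(4/\rho)+o(1)$ as $\rho\to0$ [12, Ch. II]. Consequently,
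$$B(h):=\cosh M(e^{-2h})=1+\frac{\pi^4/8+o(1)}{\log^2h}\qquad(h\downarrow0).\tag{1}$$

## 3 Optimal $\ell_2$ Gain with an Unknown Input Sign

Let $p$ be a known real polynomial with $p(0)=1$, and let $\sigma>0$. Consider
$$p\,x=D(bu+w),\qquad y=x+\sigma v,\qquad b\in\{-1,1\},\tag{2}$$
with a causal policy $u(t)=\mu_t(y(0),\dots,y(t))$. For $p=1-aD$ the plant is
$$x(t+1)=ax(t)+bu(t)+w(t).$$
After rescaling $y$, this is the plant of [1] with $c=1/\sigma$ and zero initial state. The *integrator* is the case $a=1$.

A policy *achieves* $\gamma$ if, for both signs and all $w$, $v$ and $T$,
$$\|x\|_T^2\le\gamma^2\left(\|w\|_T^2+\|v\|_T^2\right).\tag{3}$$
Let $\gamma_\star(\sigma)$ be the infimum of the achievable $\gamma$. Let $\gamma_{\rm lin}(\sigma)$ be the infimum over linear policies $u=Ky$, where $K$ is any real lower triangular matrix.

In terms of the noise $\sigma v$, the right side of (3) is $(\gamma/\sigma)^2(\sigma^2\|w\|_T^2+\|\sigma v\|_T^2)$. Both optimal gains divided by $\sigma$ are therefore nonincreasing in $\sigma$, and we may define
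$$\beta_\star=\lim_{\sigma\to\infty}\frac{\gamma_\star(\sigma)}\sigma,\qquad\beta_{\rm lin}=\lim_{\sigma\to\infty}\frac{\gamma_{\rm lin}(\sigma)}\sigma.$$
These are the best gains from noise to $x$ that are compatible with a finite gain from $w$.

**Remark.** If $b$ is known, $u=-by$ achieves $\sqrt{1+\sigma^2}$ for the integrator, which is the $\mathcal H_\infty$ optimum. For known $b$ and $h(p)>0$, the classical optimal noise gain is $e^{h(p)}$.

**Remark.** If a policy achieves $\gamma$ and every $\mu_t$ is differentiable at zero, then its linearization achieves $\gamma$. To see this, scale $w$ and $v$ to zero in (3). Our lower bounds on $\gamma_{\rm lin}$ thus apply to all such policies.

## 4 A condition on two cumulative costs

Fix $\gamma>\sigma$ and put
$$\beta=\frac\gamma\sigma,\qquad\delta=\sqrt{\sigma^{-2}-\gamma^{-2}},\qquad z=\frac{\beta^2}{\beta^2-1}\,y.$$
Completing the square in $x$ shows that (3) is equivalent to
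$$\|z\|_T^2\le\beta^2\left(\|z-x\|_T^2+\delta^{-2}\|w\|_T^2\right).\tag{4}$$

Factor $|p|^2+\delta^2=\nu^2|q|^2$ on the unit circle, where $\nu>0$ and $q$ is a real polynomial with $q(0)=1$ and no zeros in the closed unit disc. Jensen's formula gives $\nu>e^{h(p)}$, and $\nu\to e^{h(p)}$ as $\delta\to0$. Define
$$g=\beta/\nu,\qquad\theta=1-g^{-2},\qquad r_b=q^{-1}(pz-bDu).$$
When $g>1$, define also
$$m=\theta^{-1}(1-p/q)z,\qquad d=\theta^{-1}q^{-1}Du,\qquad\xi_b=m+bd,$$
$$J_b(t+1)=J_b(t)+g^2\big(z(t)-\xi_b(t)\big)^2-\xi_b(t)^2,\qquad J_b(0)=0.\tag{5}$$
At time $t$ the controller knows $m(t+1)$ and $J_{\pm1}(t+1)$. It can give $d(t+1)$ any value through its choice of $u(t)$.

**Lemma 1 (Cumulative costs).** *Let $g>1$. Then*
$$\theta J_b(T+1)=g^2\|r_b\|_T^2-\|z\|_T^2.$$
*A policy that keeps $J_1$ and $J_{-1}$ nonnegative for every $z$ achieves $\gamma$.*

**Remark.** For $p=1-aD$, the signal $\theta\xi_b$ is the observer state $\hat x_b$ of [1], and $J_b$ is a positive multiple of $-l_b$ in that paper. The lemma is then the sufficiency part of its information-state condition.

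*Proof.* Since $r_b=z-\theta\xi_b$, we have $g^2r_b^2-z^2=\theta\,(g^2(z-\xi_b)^2-\xi_b^2)$. Summing gives the identity.

For the true sign, $r_b=(p/q)(z-x)+(D/q)w$. The causal filter $[\,p/q\quad\delta D/q\,]$ has norm $\nu$, so
$$\|r_b\|_T^2\le\nu^2\left(\|z-x\|_T^2+\delta^{-2}\|w\|_T^2\right).$$
Together with $\|z\|_T\le g\|r_b\|_T$, this gives (4). ∎

The mean $\bar J=(J_1+J_{-1})/2$ obeys
$$\bar J(t+1)-\bar J(t)=g^2(z-m)^2-m^2+(g^2-1)d^2.\tag{6}$$
A large $|d|$ increases the mean, because no measurement can agree with two distant predictions. On the other hand, the measurement may agree with either one, and this limits $|d|$. The next theorem uses that limit.

**Theorem 2 (Lower bound for causal policies).** *Let $p=1-aD$ with $a\ge1$, so that $q=1-\alpha D$ with $\alpha=a/\nu^2$. If $\gamma>\sigma$ is achievable, then $g>1$ and*
$$(1-g^{-2})(g-\alpha)\ge2(a-\alpha).\tag{7}$$

**Remark.** For these plants, learning buys nothing as the noise vanishes. For fixed $\gamma$ and $\sigma\to0$ we have $g\to\gamma$ and $\alpha\to0$. Then (7) becomes $\gamma\ge a+\sqrt{1+a^2}$, the value in [6]. The linear policy $u(t)=(-1)^tay(t)$ achieves $(a+\sqrt{1+a^2})\sqrt{1+a^2\sigma^2}$. Indeed, its closed-loop pole alternates between $0$ and $2a$, so the map from $w\pm a\sigma v$ to $x$ splits into blocks $\left[\begin{smallmatrix}1&0\\2a&1\end{smallmatrix}\right]$.

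*Proof.* **An approximate converse of Lemma 1.** Regard $p$, $q$ and $D$ as matrices on $[0,T]$. Fix $b$ and $z$, which determines $y$ and $u$. Every pair $(e,w)$ with $pe+Dw=qr_b$ gives a closed-loop trajectory, with $x=z-e$ and $v=(y-x)/\sigma$. Comparing entries,
$$pp^\top+\delta^2DD^\top=q\left(\nu^2I-(\nu^2-1)\omega\omega^\top\right)q^\top,\qquad\omega(t)=\alpha^t.$$
Since $\nu\alpha=a/\nu<1$, we have
$$(\nu^2-1)\|\omega\|_T^2\le\frac{\nu^2-1}{1-\alpha^2}<\nu^2.$$
Minimizing the right side of (4) over $(e,w)$ therefore yields
$$\|z\|_T^2\le\beta^2r_b^\top\left(\nu^2I-(\nu^2-1)\omega\omega^\top\right)^{-1}r_b\le g^2\left(\|r_b\|_T^2+C(\omega^\top r_b)^2\right),$$
with $C$ independent of $T$.

By (3), the policy answers zero measurements with zero inputs. If $z$ vanishes before time $T_0$, then so does $r_b$, and $(\omega^\top r_b)^2\le\alpha^{2T_0}\|r_b\|_T^2/(1-\alpha^2)$. Given $g_1>\max\{g,1\}$, we can thus choose $T_0$ so that $\|z\|_T\le g_1\|r_b\|_T$ for all such $z$, all $T$ and both signs.

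**A growing measurement.** Define $m$, $d$, $\xi_b$ and $J_b$ with $g_1$ in place of $g$. By the identity in Lemma 1, $J_b\ge0$ whenever $z$ vanishes before $T_0$.

At any $t\ge T_0$ the measurement could be $z(t)=\xi_b(t)$, so $J_b(t)\ge\xi_b(t)^2$. Averaging over $b$ gives $d^2\le\bar J-m^2$. Hence (6) implies
$$\bar J(t+1)\le g_1^2\left(\bar J(t)+z(t)\big(z(t)-2m(t)\big)\right).$$
Take $z(t)=g_1^t$ for $t\ge T_0$. Then
$$0\le g_1^{-2T}\bar J(T)\le\sum_{t=T_0}^{T-1}\left(1-\frac{2m(t)}{z(t)}\right),\qquad\frac{m(t)}{z(t)}\to\frac{a-\alpha}{(1-g_1^{-2})(g_1-\alpha)}.$$
The limit must be at most $1/2$, which is (7) for $g_1$. This fails for $g_1$ near $1$, so $g>1$. Finally let $g_1\downarrow g$. ∎

## 5 Probing control

The proof of Theorem 2 suggests making $|d|$ nearly as large as the two costs permit. Fix a parameter $\chi\in(0,1)$. Given $J_{\pm1}(t)\ge0$ and $m=m(t)$, let $\hat b$ minimize $J_b(t)$, and write
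$$X=\sqrt{J_{\hat b}(t)},\qquad Y=\sqrt{J_{-\hat b}(t)}\ge X.$$
Let $\tau$ be the largest number in $[0,1]$ for which
$$\tau':=\frac{2|m|+\tau X}{Y}\le1\qquad\text{and}\qquad\chi(\tau Y-\tau'X)\le4|m|.\tag{8}$$
If $Y=0$, take $\tau=\tau'=0$. The *probing controller* chooses $d(t)$, through $u(t-1)$, so that
$$\xi_{\hat b}(t)=-\operatorname{sgn}(m)\,\tau X,\qquad\operatorname{sgn}(0)=1.\tag{9}$$

**Theorem 3 (Probing, upper bound).** *Let $p$ be arbitrary, let $\gamma>\sigma$, and put $s=(2(\nu-1))^{1/4}$. Suppose that*
$$s<\frac14,\qquad1-g^{-2}\ge\frac{2s^2}{1-4s}.\tag{10}$$
*Then the probing controller with $\chi=2s/(1-s)$ is well defined and achieves $\gamma$.*

**Remark.** Setting $\tau=0$ in (9) gives the certainty-equivalence dead-beat rule of [1]. For $p=1-aD$ with $a\ge1$, that rule cannot keep both costs nonnegative unless $\gamma>\sqrt2\,\sigma$. To see this, take $z(0)=1$ and $z=m$ afterwards. Then $m$ grows geometrically and $|d|=|m|$, so the increment (6) is $(g^2-2)m^2$. This forces $g\ge\sqrt2$.

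*Proof.* **Constants.** Put $k=s^4/\theta$. The choice of $\chi$ and (10) give
$$\chi<\frac23,\qquad4s^2\le\frac{\chi^2}{1+\chi},\qquad\theta\ge\frac{2s^2}{(1-s)(1-3s)}=\frac{\chi^2}{2(1-\chi)}.$$
Hence
$$k\le\frac{\chi^2(1-\chi)}{8(1+\chi)^2},\qquad g^2-1=\frac\theta{1-\theta}\ge\frac{\chi^2}{2(1-\chi-\chi^2/2)}.$$
It follows that
$$k\le\frac{\chi^2}{8(1+\chi)^3},\qquad2(g^2-1)(1-\chi-k)\ge\chi^2.\tag{11}$$

**A bound on $m$.** Define
$$E(t)=\sum_{j<t}\left(kz(j)^2+2m(j)z(j)\right)=\frac2\theta\sum_{j<t}z(j)\left(\nu z-\frac pq\,z\right)(j).$$
The causal filter $p/q$ has norm at most $\nu$, so $E(t)\ge0$ for every $z$ and $t$. Since $m(t)$ does not depend on $z(t)$, minimizing $E(t+1)$ over $z(t)$ gives
$$E(t)\ge m(t)^2/k.$$

**The invariant.** We prove by induction that $J_{\pm1}(t)\ge0$ and
$$\Phi(t):=\bar J(t)+\chi\sqrt{J_1(t)J_{-1}(t)}-E(t)\ge0.$$
At $t=0$ all terms vanish, and (9) agrees with $d(0)=0$. Suppose the claim holds at time $t$. Changing the sign of all signals if necessary, assume $m\ge0$. We have $(1+\chi)(X^2+Y^2)/2\ge E\ge m^2/k$, so (11) gives
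$$\sqrt{X^2+Y^2}\ge(4+4/\chi)\,m.\tag{12}$$
In particular $Y\ge2m$. Thus $\tau=0$ satisfies (8) when $Y>0$, and $m=0$ when $Y=0$. The controller is therefore well defined, and
$$\xi_{\hat b}=-\tau X,\qquad\xi_{-\hat b}=\tau'Y,\qquad|d|=m+\tau X,\qquad\tau,\tau'\in[0,1].$$

Since $g\ge1$, the recursion (5) gives, for every value $z=z(t)$,
$$\begin{aligned}J_{\hat b}(t+1)&\ge X^2+2\tau Xz+z^2\ge(X+\tau z)^2,\\ J_{-\hat b}(t+1)&\ge Y^2-2\tau'Yz+z^2\ge(Y-\tau'z)^2.\end{aligned}$$
Both costs remain nonnegative. Their geometric mean is at least $XY+\Xi z-z^2$, where $\Xi=\tau Y-\tau'X$. By (6), $\bar J$ increases by at least $z^2-2mz+(g^2-1)d^2$. Therefore
$$\Phi(t+1)-\Phi(t)\ge(1-\chi-k)z^2-(4m-\chi\Xi)z+(g^2-1)d^2.$$
By (11), the right side is nonnegative for every $z$ provided that
$$0\le4m-\chi\Xi\le\sqrt2\,\chi|d|.\tag{13}$$

The left inequality is part of (8). If it is an equality, (13) holds. Otherwise, maximality of $\tau$ leaves two cases.

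- If $\tau=1$, then $|d|=X+m$ and $\Xi\ge Y-X$.
- If $\tau'=1$, then $|d|=Y-m$ and $\Xi\ge\tau X-X=Y-X-2m$.

In both cases, the triangle inequality and (12) give
$$\sqrt2\,|d|+\Xi\ge\sqrt2X+(Y-X)-(2+\sqrt2)m\ge\sqrt{X^2+Y^2}-4m\ge4m/\chi.$$
This proves (13) and completes the induction. Lemma 1 now applies. ∎

### 5.1 The optimal gain for large noise

When $\nu$ is close to one, conditions (7) and (10) nearly coincide.

**Theorem 4 (Optimal gain with learning).**

*(a) For the integrator and all sufficiently large $\sigma$,*
$$-1\le\gamma_\star(\sigma)-\sigma-(2\sigma)^{1/3}\le8.$$

*(b) Uniformly over all $p$ with $h(p)=h>0$,*
$$\beta_\star\le1+\sqrt{2h}+O(h^{3/4})\qquad(h\downarrow0).$$

*(c) For $p=1-aD$ with $a=e^h>1$,*
$$\beta_\star\ge a^2+a\sqrt{a^2-1}\ge1+\sqrt{2h}.$$

*Proof.* For small $s$, condition (10) reads
$$g\ge\left(1-\frac{2s^2}{1-4s}\right)^{-1/2}=1+s^2+4s^3+O(s^4).\tag{14}$$

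(a) Fix $C\in\mathbb R$ and take $\gamma=\sigma+(2\sigma)^{1/3}+C$. With $\varepsilon=2^{1/3}\sigma^{-2/3}$, we have $\beta=1+\varepsilon+C/\sigma$. For the integrator, the spectral factorization gives $\alpha=\nu^{-2}$ and
$$\nu-\nu^{-1}=\delta=\sigma^{-1}\sqrt{1-\beta^{-2}}.$$
Thus $s^4=\varepsilon^{3/2}(\beta-1)^{1/2}(1+O(\varepsilon))$, and
$$s^2=\varepsilon+\frac C{4\sigma}+O(\varepsilon^2),\qquad s^3\sim\frac{\sqrt2}\sigma,\qquad g=1+s^2+\frac{3C}{4\sigma}+O(s^4).$$
For $C=8$, condition (14) holds for large $\sigma$, because $6>4\sqrt2$.

Conversely, $1-g^{-2}\le2(g-1)\le2(g-\alpha)$. So (7) implies
$$g\ge\alpha+\sqrt{1-\alpha}=1+s^2+O(s^4).$$
For $C=-1$ this fails when $\sigma$ is large.

(b) Fix $\beta>1$ and let $\sigma\to\infty$. Then $g\to\beta e^{-h}$ and $s^4\to2(e^h-1)$. Apply Theorem 3 and (14).

(c) Every $\beta>\max\{\beta_\star,1\}$ gives an achievable $\gamma=\beta\sigma$ for large $\sigma$. As $\sigma\to\infty$, we have $g\to\beta/a$ and $\alpha\to1/a$, and (7) becomes
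$$(\beta+1)(\beta^2-2a^2\beta+a^2)\ge0.$$
The quadratic factor is negative at $\beta=1$, so $\beta$ is at least its larger root. ∎

## 6 Linear time-varying control

A linear policy with noise gain $\beta$ also stabilizes the plant for complex $b$ at distance less than $1/\beta$ from $\pm1$. It cannot stabilize an unstable plant at $b=0$. As $\beta\downarrow1$, the two discs close in on the origin, and conformal mapping quantifies the conflict.

For $\beta>1$, let $\Omega$ be the Riemann sphere with the closed discs $|b\mp1|\le1/\beta$ removed. Then $\Omega^2=\{b^2:b\in\Omega\}$ is a Jordan domain containing $0$ and $\infty$. Let $\Psi$ map the unit disc conformally onto $\Omega^2$, normalized so that $\Psi(0)=\infty$ and $\rho:=\Psi^{-1}(0)$ is positive. The map extends to a homeomorphism of the closures.

**Lemma 5 (Two discs).** *The map $\Psi$ is real on the real axis and negative on $(0,\rho)$, and $\beta=\cosh M(\rho)$.*

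*Proof.* The domain $\Omega^2$ is symmetric under conjugation. By uniqueness of the normalized map, $\Psi$ sends $(-1,1)$ onto the arc of the extended real line inside $\Omega^2$. It therefore sends $[0,\rho]$ onto $[-\infty,0]$.

So $\sqrt\Psi$ maps the slit disc onto the right half-plane with the disc $|b-1|\le1/\beta$ removed. With $c=\sqrt{1-\beta^{-2}}$, the map $b\mapsto(b+c)/(b-c)$ takes this domain onto the annulus $1<|\zeta|<\beta+\sqrt{\beta^2-1}$. ∎

**Lemma 6 (Linear policies, lower bound).** *Suppose that a linear policy achieves $\gamma$. If $\eta\in\mathbb R$ and $h=h(p-\eta D)>0$, then*
$$\sigma^2(\gamma^{-2}-\eta^2)\le B(h)^{-2}.$$

*Proof.* Suppose not. Choose $\beta\in(1,B(h))$ with $\beta^{-2}<\sigma^2(\gamma^{-2}-\eta^2)$. Put $p_\eta=p-\eta D$ and $L=p_\eta^{-1}DK$, where $K$ is the policy.

**A uniform bound on the discs.** For complex $b=\pm(1+\epsilon)$ with $|\epsilon|\le1/\beta$, consider
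$$x=(I-bL)^{-1}p_\eta^{-1}Dw_0.$$
This solves (2) in closed loop, with sign $\pm1$, $w=w_0+\eta x$ and $v=\epsilon x/\sigma$. By linearity, (3) holds for complex signals. Hence
$$\|x\|_T\le\gamma\|w_0\|_T+\gamma\sqrt{\eta^2+(\sigma\beta)^{-2}}\,\|x\|_T.$$
The last coefficient is less than one, so the map $w_0\mapsto x$ is uniformly bounded on both discs.

Factor $p_\eta=p_up_s$, where $p_u$ consists of the $n\ge1$ factors $1-a_iD$ with $|a_i|>1$. Since $p_s$ is a bounded operator,
$$F_b=(I-bL)^{-1}p_u^{-1}D$$
is also uniformly bounded on the discs.

**A polynomial that is large at zero.** Let $f_T(b)$ be the minor of $F_b$ with rows $T+1,\dots,T+n$ and columns $0,\dots,n-1$. It has three properties.

- On the discs, $|f_T|\le C$ with $C$ independent of $T$.
- At the origin, $|f_T(0)|=e^{hT}$. Indeed, the submatrix for $T=0$ is unit lower triangular, and increasing $T$ by one multiplies it by the companion matrix of the recurrence $p_ux=0$.
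- It is a polynomial of degree at most $T+1$. To see this, restrict all matrices to $[0,T+n]$. By the Cauchy–Binet formula, $f_T$ is a linear combination of $n\times n$ minors of $(I-bL)^{-1}$. Since $\det(I-bL)=1$, Jacobi's identity equates each of these, up to sign, with a minor of $I-bL$ of order $T+1$.

The function $f_T(b)^2\,\big(\Psi^{-1}(b^2)\big)^{T+1}$ is thus analytic on $\Omega$, including at infinity. The maximum principle at $b=0$ gives
$$e^{2hT}\rho^{T+1}\le C^2.$$
Letting $T\to\infty$ yields $\rho\le e^{-2h}$. By Lemma 5, $\beta\ge B(h)$, a contradiction. ∎

For first-order plants, period two is enough to approach this bound. The key is to make the lifted loop matrix normal, so that closed-loop norms can be read off from eigenvalues.

**Lemma 7 (Linear policies, upper bound).** *Let $p=1-aD$ with $a\ge1$. For $a_1>a$, put $\beta=B(\log a_1)$ and $\lambda=a/a_1$. There is a linear policy of period two that achieves*
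$$\gamma=\sqrt{\sigma^2\beta^2+\left(\frac{1+\beta}{a-\lambda}\right)^2}.$$

*Proof.* **The policy.** For this $\beta$, Lemma 5 gives $\rho=a_1^{-2}$. The only pole and zero of $\Psi$ are simple and lie at $0$ and $\rho$, and $\Psi<0$ between them. We can therefore write
$$\frac1{\Psi(\zeta)}=-\zeta\,\frac{1-\rho\zeta}{\rho-\zeta}\,f(\zeta)^2,$$
where $f$ is analytic in the disc, continuous on its closure, and has real coefficients. Let $(\Sigma y)(t)=(-1)^ty(t)$, and take
$$u=\lambda(a_1-\lambda D)\,f(\lambda^2D^2)\,\Sigma y.$$
With $G(\zeta)=\zeta/(1-a\zeta)$, the loop operator is $\ell(D)\Sigma$, where
$$\ell(\zeta)=\lambda\zeta\,\frac{a_1-\lambda\zeta}{1-a_1\lambda\zeta}\,f(\lambda^2\zeta^2).$$
Put $\psi(\zeta)=\Psi(\lambda^2\zeta^2)$. Then $\ell(\zeta)\ell(-\zeta)=1/\psi(\zeta)$.

**Analyticity.** Represent a signal with generating function $\hat x$ by the pair $(\hat x(\zeta),\hat x(-\zeta))$. The loop and the plant become
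$$\mathbf L=\begin{bmatrix}0&\ell(\zeta)\\\ell(-\zeta)&0\end{bmatrix},\qquad\mathbf G=\begin{bmatrix}G(\zeta)&0\\0&G(-\zeta)\end{bmatrix}.$$
The closed loop is $x=\sigma(\mathbf S-I)v+\mathbf{SG}w$, with
$$\mathbf S=(I-b\mathbf L)^{-1}=\frac\psi{\psi-1}\,(I+b\mathbf L).$$
In $|\zeta|<1/\lambda$, the factor $\psi/(\psi-1)$ is analytic, because $1$ lies outside the closure of $\Omega^2$. It vanishes at $\pm1/a$. The entries of $\mathbf L$, $\mathbf G$ and $\mathbf{LG}$ have at most simple poles at these two points, and no others. So $\mathbf S$ and $\mathbf{SG}$ are analytic in this disc and continuous on its closure.

**Norms.** On $|\zeta|=1/\lambda$ we have $|\ell(\zeta)|=|\ell(-\zeta)|$, so $\mathbf L$ is normal. Its eigenvalues are $1/c$, where $c$ ranges over the two square roots of $\psi$. Both roots lie on $\partial\Omega$. Hence $\mathbf S-I$ is normal, and its eigenvalues $b/(c-b)$ have modulus at most $\beta$.

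On the same circle, $\|\mathbf G\|\le1/(a-\lambda)$. The maximum principle now gives, on the unit circle,
$$\|\mathbf S-I\|\le\beta,\qquad\|\mathbf{SG}\|\le\frac{1+\beta}{a-\lambda}.$$
Parseval's identity, causality and the Cauchy–Schwarz inequality give (3). ∎

**Theorem 8 (Optimal linear gain).**

*(a) For the integrator, as $\sigma\to\infty$,*
$$\gamma_{\rm lin}(\sigma)=\sigma+\left(\frac{\pi^4}8+o(1)\right)\frac\sigma{\log^2\sigma}.$$

*(b) For every $p$ with $h(p)>0$, we have $\beta_{\rm lin}\ge B(h(p))$.*

*(c) For $p=1-aD$ with $a>1$, equality holds:*
$$\beta_{\rm lin}=\cosh\left(\frac\pi2\,\frac{\mathcal K(\sqrt{1-a^{-4}})}{\mathcal K(a^{-2})}\right).$$

**Remark.** By (1), Theorem 4(b) and part (b) above, $\beta_\star<\beta_{\rm lin}$ whenever $h(p)$ is positive and below an absolute constant. For example, at $h=10^{-4}$ condition (10) gives $\beta_\star<1.03$, while $B(h)>1.11$.

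**Remark.** For a sampled unstable first-order plant, $h$ is proportional to the sampling period. To reach noise gain $1+\epsilon$ as $\epsilon\to0$, a learning controller needs a sampling rate of order $\epsilon^{-2}$. A linear controller needs a rate of $\exp\big((1+o(1))\pi^2/\sqrt{8\epsilon}\big)$.

*Proof.* Part (b) is Lemma 6 with $\eta=0$. For (c), let $\sigma\to\infty$ in Lemma 7, and then let $a_1\downarrow a$.

For (a), use Lemma 6 with $\eta=1/(\sigma\log^2\sigma)$ and Lemma 7 with $a_1=1+(\log^2\sigma)/\sigma$. They give
$$B(\log(1+\eta))-O(\log^{-4}\sigma)\le\frac{\gamma_{\rm lin}(\sigma)}\sigma\le B(\log a_1)+O(\log^{-4}\sigma).$$
Both arguments of $B$ equal $\sigma^{-1+o(1)}$, so (1) completes the proof. ∎

## 7 Conclusions

For an integrator with unknown input sign, the value of learning depends on the measurement noise. As the noise vanishes, alternating between the two guesses is optimal. As it grows, learning reduces the price of the unknown sign from order $\sigma/\log^2\sigma$ to $(2\sigma)^{1/3}+O(1)$. The observers and cumulative costs of [1] support this improvement once certainty equivalence is replaced by probing. The separation proved here requires large noise and weak instability. We have not determined either optimum at a fixed noise level, such as $\sigma=1$.
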